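# Concentric caps, slow centers: Limits to modal estimation on the sphere

Claude

*Autonomous unpublished manuscript*

*Abstract:* Milasevic and Nolan (1997) regard a distribution on the sphere as unimodal when its minimal caps, one for each probability level $\alpha$, are unique and share a center. The center of the empirical minimal cap is then consistent, and they obtained a cube-root rate under rotational symmetry and a nondegeneracy condition. We show that without the symmetry this rate can fail at all levels at once. On each sphere of dimension at least two we give a positive cubic polynomial density, unimodal in their sense, whose rate is $n^{-1/7}$ for every $\alpha\in(0,1)$. For any compact interval of levels in $(0,1)$ and any integer $m\ge2$, we construct a positive $C^\infty$ unimodal density whose rate is $n^{-1/(4m-1)}$ throughout the interval. For another such density, convergence is slower than every power of $n$ throughout the interval. This last behavior is impossible for a positive real analytic unimodal density.

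*Key words:* Directional data, minimal caps, shorth, nonstandard rates, spherical harmonics, corrugation.

*AMS subject classification:* Primary 62H11; secondary 62G20, 60F05, 44A12.

## 1 Background

Location estimators that search for a small set holding many observations go back to Chernoff (1964) and Venter (1967). For the shortest interval containing half of a sample, Grübel (1988) found a square-root rate for the length, and Kim and Pollard (1990) derived the cube-root rate of the midpoint from a general theorem.

Milasevic and Nolan (1997) carried the method to directional data by using the smallest spherical cap that contains a fraction $\alpha$ of the sample. They introduced the class $\mathcal M(u_0)$ of absolutely continuous distributions whose minimal caps are all unique and centered at $u_0$. For positive continuous densities in this class, their results give consistency of the empirical center and asymptotic normality of the opening. Their cube-root limit for the center assumes more: the density is $f(u_0'x)$, with $f$ twice differentiable and $f'>0$ on the boundary of the cap.

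It is well known that a degenerate criterion slows an estimator down. Wright (1981) treats this in monotone regression. For Fréchet means the phenomenon is called smeariness. See Hotz and Huckemann (2015) for the circle, Eltzner and Huckemann (2019) and Pal (2026) for spheres, and Nakabayashi (2026) and its references for logarithmic rates. In the same way, the minimal cap can be slowed at one level by flattening $f$ at one latitude.

The level, however, is the statistician's choice. For a smooth positive rotationally symmetric density in $\mathcal M(u_0)$, the cube-root theorem applies at an open dense set of levels $\alpha\le1/2$. Without symmetry, the curvatures at the different levels still integrate to a positive definite matrix. One might therefore expect every smooth member of $\mathcal M(u_0)$ to have some good levels.

We show that it need not. An explicit cubic density has a seventh-root rate at every level. On any prescribed compact interval of levels, a $C^\infty$ density can have no polynomial rate at all. We know of no earlier examples of either kind.

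The difficulty is that one density controls the caps of all openings, and each of them must keep a unique best center. We deal with it by adapting the idea of corrugation from Nash (1954) and Kuiper (1955), in which the square of a rapid oscillation cancels a positive defect. The oscillations are built by a geometric optics expansion, as in Lax (1957). The passage from geometry to limit laws follows Kim and Pollard (1990).

## 2 The hypersphere

Let $p\ge3$, $d=p-1$ and $q=p+2$. Let $S$ be the unit sphere in $R^p$, with points $x=(x_0,x_1,\dots,x_d)$ and pole $u_0=(1,0,\dots,0)$. Densities are taken with respect to the uniform probability $\sigma$, and smooth means $C^\infty$. Put $C(u,t)=\{x\in S:u'x\ge t\}$ and $F(u,t)=F(C(u,t))$. A *minimal $\alpha$-cap* of $F$ is a cap with the largest $t$ among those satisfying $F(u,t)\ge\alpha$.

**Definition 1** *The deficit of a bounded function $h$ on $S$ is*
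$$D_h(u,r)=\int_{C(u_0,\cos r)}h\,d\sigma-\int_{C(u,\cos r)}h\,d\sigma,\qquad 0<r<\pi .$$

A distribution with positive density $f$ lies in $\mathcal M(u_0)$ exactly when $D_f(u,r)>0$ for all $u\ne u_0$ and all $r$. If $h$ has mean zero and $\epsilon>0$ is small, then $1+\epsilon h$ is a positive density with deficit $\epsilon D_h$.

Near $u_0$ we use the coordinate $v\in R^d$ given by $u=(\sqrt{1-|v|^2},v)$, and write $D_h(v,r)$. Let $H(r)$ be the Hessian of the deficit at $v=0$.

Consider a smooth positive density in $\mathcal M(u_0)$. Since $\int_{-1}^1F(u,t)\,dt=1+u'\mathbb EX$, the mean $\mathbb EX$ is a positive multiple of $u_0$, and
$$\int_0^\pi H(r)\sin r\,dr=|\mathbb EX|\,I_d. \tag{1}$$
If the density has the form $f(u_0'x)$, then $H(r)$ is a positive multiple of $f'(\cos r)I_d$ (Milasevic and Nolan, 1997, Lemma 1), so $f'\ge0$. Uniqueness prevents $f$ from being constant on an interval. Hence $f'>0$ on an open dense set, as asserted in Section 1.

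By (1), no fixed direction lies in the kernel of every $H(r)$. In our examples the kernel turns as the cap opens. Put
$$w=\sqrt q\cos r,\qquad e(r)=(1+w^2)^{-1/2}(1,-w,0,\dots,0)'\in R^d .$$
Let $E(r)$ be a smooth $d\times(d-1)$ matrix whose columns are an orthonormal basis of $e(r)^\perp$.

**Definition 2** *A smooth function $h$ with $D_h\ge0$ has a valley over a compact interval $J\subset(0,\pi)$ if, for each $r\in J$, the vector $e(r)$ is an eigenvector of $H(r)$ and $E(r)'H(r)E(r)$ is positive definite.*

In this situation the implicit function theorem gives, for small $s$, a smooth family of curves $\gamma(s,r)=se(r)+O(s^2)$ with $e'\gamma=s$ and $E'\nabla_vD_h(\gamma,r)=0$. We call $\Phi(s,r)=D_h(\gamma(s,r),r)$ the *floor* of the valley. For small $s$ and small $y\in R^{d-1}$,
$$D_h(\gamma(s,r)+E(r)y,r)\ge\Phi(s,r)+c|y|^2,\qquad r\in J, \tag{2}$$
with $c>0$. The valley has *order $m$* if $\Phi=s^{2m}\varphi$ with $\varphi$ smooth and positive. It has *infinite order* if $\Phi=O(|s|^K)$ for every $K$, uniformly on $J$.

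Write $\kappa(r)=\int_{C(u_0,\cos r)}x_0\,d\sigma$. This is a positive constant times $\sin^dr$.

**Proposition 1** *The polynomial*
$$h_*(x)=x_0+\frac q3x_0^3-2\sqrt q\,x_1x_2-\frac{q-1}2x_0(x_1^2-x_2^2)$$
*has mean zero and satisfies $D_{h_*}(u,r)\ge\kappa(r)|u-u_0|^4/144$ for all $u$ and $r$. It has a valley of order $2$ over every compact subinterval of $(0,\pi)$.*

Since $|h_*|\le2q$, the density $1+h_*/(4q)$ is positive and belongs to $\mathcal M(u_0)$. On the ordinary sphere it is
$$1+\tfrac1{20}\left\{x_0+\tfrac53x_0^3-2\sqrt5\,x_1x_2-2x_0(x_1^2-x_2^2)\right\}.$$

The next proposition is the main construction.

**Proposition 2** *Let $J\subset(0,\pi)$ be a compact interval and let $m\in\{2,3,\dots\}\cup\{\infty\}$. There is a smooth function $h$ on $S$, of mean zero, that has a valley of order $m$ over $J$ and satisfies $D_h(u,r)>0$ for all $u\ne u_0$ and all $r\in(0,\pi)$.*

## 3 Asymptotic properties

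Fix $\alpha$. Let $C(u_0,t_0)$ be the minimal $\alpha$-cap of $F$, and put $r_0=\arccos t_0$. Let $C(u_n,t_n)$ be any measurable choice of minimal $\alpha$-cap for the empirical measure $F_n$ of an i.i.d. sample $X_1,\dots,X_n$ from $F$.

Write $e_\alpha=(0,e(r_0))$, a unit vector tangent to $S$ at $u_0$. Let $W$ be standard two-sided Brownian motion. Denote by $\tau_m$ the almost surely unique maximizer of $W(\tau)-\tau^{2m}$, and by $V_m>0$ the maximum.

**Proposition 3** *Let $F\in\mathcal M(u_0)$ have density $1+h_*/(4q)$. For every $\alpha\in(0,1)$ there is $c_\alpha>0$ such that*
$$n^{1/7}(u_n-u_0)\xrightarrow{\mathcal L}c_\alpha\tau_2\,e_\alpha .$$

**Proposition 4** *Let $0<\alpha_1<\alpha_2<1$.*

*i) For each integer $m\ge2$ there is $F\in\mathcal M(u_0)$, with a positive smooth density, such that for every $\alpha\in[\alpha_1,\alpha_2]$ and some $c_\alpha>0$,*
$$n^{1/(4m-1)}(u_n-u_0)\xrightarrow{\mathcal L}c_\alpha\tau_m\,e_\alpha .$$

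*ii) There is $F\in\mathcal M(u_0)$, with a positive smooth density, such that for every $\alpha\in[\alpha_1,\alpha_2]$ and every $\epsilon>0$,*
$$n^\epsilon|u_n-u_0|\longrightarrow\infty\quad\text{in probability}.$$

The examples also bear on the concentration. Let $\tilde t_n$ be the $\lceil\alpha n\rceil$-th largest of the values $u_0'X_i$. Milasevic and Nolan prove normality of $t_n$ by comparing it with this quantile, to an accuracy $o_P(n^{-1/2})$. That accuracy cannot be improved by any power of $n$.

**Corollary 1** *In Proposition 3, with $m=2$, and in Proposition 4 i), the variable $n^{2m/(4m-1)}(t_n-\tilde t_n)$ converges in law to a positive multiple of $V_m$. In Proposition 4 ii), $n^{1/2+\epsilon}(t_n-\tilde t_n)\to\infty$ in probability for every $\epsilon>0$.*

Smoothness cannot be replaced by analyticity in Proposition 4 ii).

**Proposition 5** *If $F\in\mathcal M(u_0)$ has a positive real analytic density, then for each $\alpha\in(0,1)$ there is $\epsilon>0$ with $|u_n-u_0|=O_P(n^{-\epsilon})$.*

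The slow rates belong to the minimal cap, not to the parameter. In all these examples the normalized sample mean estimates $u_0$ at the square-root rate, because $\mathbb EX$ is a positive multiple of $u_0$.

We have not determined whether Proposition 4 holds with one density for the whole interval $(0,1)$, or whether $n^\epsilon$ can be replaced by an arbitrary prescribed sequence tending to infinity.

## 4 Proofs

### Proof of Proposition 1

The components of $h_*$ in the spherical harmonics of degrees $1$, $2$ and $3$ are
$$2x_0,\qquad-2\sqrt q\,x_1x_2,\qquad\tfrac13(qx_0^3-3x_0)-\tfrac{q-1}2x_0(x_1^2-x_2^2).$$
By the Funk–Hecke formula (Müller, 1966), a spherical harmonic $Y$ of degree $1$, $2$ or $3$ integrates over $C(u,\cos r)$ to $\kappa(r)Y(u)$ times $1$, $\cos r$ or $(w^2-1)/(q-1)$, respectively.

Put $c=u_0'u$, $T=w^2\in[0,q]$, $B=(1+c)/2$ and
$$\mu=\frac{q(1-c)(2+c)}{3(q-1)}.$$
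Write $u=(c,v)$ and $(v_1+iv_2)^2=(1-c^2)(\xi_1+i\xi_2)$, where $\xi_1^2+\xi_2^2\le1$. Then
$$\frac{D_{h_*}}{\kappa}=(1-c)\{2+(T-1)(1-\mu)\}+\frac{T-1}2c(v_1^2-v_2^2)+2wv_1v_2=(1-c)\Lambda, \tag{3}$$
with
$$\Lambda=T+1+(T-1)(Bc\xi_1-\mu)+2wB\xi_2 .$$
Since $|u-u_0|^2=2(1-c)$, the stated inequality will follow from $\Lambda\ge(1-c)/36$.

Suppose first that $0\le c<1$. As $(T-1)^2+4w^2=(T+1)^2$, the Cauchy–Schwarz inequality gives $\Lambda\ge(T+1)(1-\sqrt Z)$, where
$$Z=(Bc\xi_1-\mu)^2+B^2\xi_2^2\le B^2+\mu^2-2Bc\mu\xi_1-B^2(1-c^2)\xi_1^2\le B^2+\frac{\mu^2}{1-c^2}.$$
From $q\ge5$ and $3(2+c)^2\le4(1+c)(3+c)$, the last term is at most $\frac{25}{108}(1-c)(3+c)$. Also $1-B^2=\frac14(1-c)(3+c)$. Hence $1-Z\ge(1-c)/18$, and $\Lambda\ge(1-c)/36$.

Now suppose $c=-a\le0$, and put $k=a(1-a)\in[0,\frac14]$. Then $\mu=\frac{2+k}3\left(1+\frac1{q-1}\right)$ and
$$\Lambda\ge2+(T-1)(1-\mu)-\tfrac12|T-1|k-(1-a)\sqrt T .$$
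For $T\le1$ this is at least $2-\frac13-\frac18-1$. For $1\le T\le q$, set $\beta=(2-5k)/6\in[\frac18,\frac13]$. Then
$$\Lambda\ge\tfrac54+(T-1)\beta-(1-a)\sqrt T\ge\tfrac54-\beta-\frac{(1-a)^2}{4\beta}\ge\tfrac54-\tfrac13-\tfrac45,$$
because $8(2-5k)-15(1-a)^2=(1-5a)^2\ge0$. Both lower bounds exceed $2/36$.

Finally, (3) gives
$$D_{h_*}/\kappa=(wv_1+v_2)^2+\tfrac12(1+w^2)\sum_{j\ge3}v_j^2+O(|v|^4).$$
So $h_*$ has a valley, and $\Phi(s,r)\le D_{h_*}(se(r),r)=O(s^4)$. The inequality just proved shows that the order is exactly $2$. □

### Proof of Proposition 2

We raise the order one step at a time. Near a valley of order $m$ the deficit resembles $s^{2m}+y^2$. Adding a term proportional to $ys^m\cos Nr$ lowers the floor by a multiple of $s^{2m}\cos^2Nr$. The average of this cancels the old floor, and a second wave cancels its oscillating part. We must realize both terms by small changes of $h$ while keeping the deficit positive.

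Choose compact intervals
$$J\subset\dots\subset I_3\subset I_2\subset I_1\subset I\subset I^*\subset(0,\pi),$$
each contained in the interior of all the larger ones. We construct smooth functions $h_m$ of mean zero with the following property.

**(P$_m$)** *The function $h_m$ has a valley over $I$, its floor is $O(s^{2m})$ on $I_m$, and for some $c>0$ and all $u$,*
$$D_{h_m}\ge c\,\kappa(r)|u-u_0|^{2m}\ \text{ for all }r,\qquad D_{h_m}\ge c\,\kappa(r)|u-u_0|^2\ \text{ for }r\notin I. \tag{4}$$

This property implies that the valley has order $m$ over $I_m$.

Take $h_2=h_*+g(x_0)$, where $g(x_0)$ is smooth with mean zero, $g'=0$ on $\{\cos r:r\in I_1\}$, and $g'>0$ elsewhere on $[-1,1]$. A nondecreasing function of $x_0$ has nonnegative deficit, since among sets of a given area the polar cap carries its largest values. By symmetry, the Hessian of $D_g$ is a multiple of $I_d$. Also $D_g=0$ for $r\in I_2$ and small $v$.

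For $r\notin I$ and $u$ near $u_0$, the two caps differ only within a band where $g'\ge\lambda$, for a fixed $\lambda>0$. There $g(x_0)-\lambda x_0$ is nondecreasing, so $D_g\ge\lambda\kappa(r)(1-u_0'u)$. Together with Proposition 1, these facts give (P$_2$).

To describe the perturbations, write $x=(\cos\rho,\omega\sin\rho)$. Then $d\sigma=c_p\sin^{d-1}\rho\,d\rho\,d\omega$, where $d\omega$ is the uniform probability on $S^{d-1}$. For $r$ in a compact subinterval of $(0,\pi)$ and small $v$, the cap of half-angle $r$ centered at $v$ is $\{\rho\le R\}$, where
$$R=R(\omega,v,r)=\arctan\frac{\omega'v}{\sqrt{1-|v|^2}}+\arccos\frac{\cos r}{\sqrt{1-|v|^2+(\omega'v)^2}}.$$
Thus $R$ is a smooth function of $(\omega'v,|v|^2,r)$, and $R=r+\omega'v+O(|v|^2)$.

For $\ell\ge1$, let $\mathcal G_\ell$ consist of the smooth functions $G(\rho,\omega)$, supported in $I^*\times S^{d-1}$, that are orthogonal for each $\rho$ to all polynomials in $\omega$ of degree less than $\ell$. Write $\|\cdot\|_k$ for the $C^k$ norm. The function
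$$h_G=-\partial_\rho G/(c_p\sin^{d-1}\rho)$$
is smooth on $S$ and has mean zero. For small $v$ its deficit is
$$P_G(v,r)=\int G(R(\omega,v,r),\omega)\,d\omega .$$
In particular, $\|P_G\|_k\le C_k\|G\|_k$ on a fixed neighborhood of $\{0\}\times I$.

Expand the integrand in powers of $\omega'v$ and $|v|^2$. Terms with fewer than $\ell$ factors $\omega'v$ integrate to zero, so
$$P_G(v,r)=\frac1{\ell!}\int(\omega'v)^\ell(L_\ell G)(r,\omega)\,d\omega+O(|v|^{\ell+1}). \tag{5}$$
Here $L_\ell$ is a linear differential operator in $r$ of order $\ell$, with smooth coefficients and leading coefficient $1$. The displayed term is harmonic in $v$, because its Laplacian involves only $(\omega'v)^{\ell-2}$.

For $G\in\mathcal G_2$ we also have the global bound
$$|D_{h_G}(u,r)|\le C\|G\|_2\,\kappa(r)|u-u_0|^2. \tag{6}$$
For $u$ outside a fixed neighborhood of $u_0$, this holds because $h_G$ has mean zero and either the cap or its complement has area $O(\kappa(r))$. For $u$ near $u_0$ and $r$ in a compact neighborhood of $I^*$, it follows from (5) and Taylor's theorem. For the remaining $r$, both caps contain the support of $h_G$ or both miss it.

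**Lemma 1** *Let $Y(v,r)$ be a homogeneous harmonic polynomial in $v$ of degree $j\ge1$, with coefficients smooth in $r\in I$. There is $G\in\mathcal G_j$ with $P_G=Y+O(|v|^{j+1})$ for $r\in I$. For each $k$, the norm $\|G\|_k$ is at most a constant times the $C^k$ norm of the coefficients.*

**Proof:** By linearity, take $Y=a(r)Y_0(v)$ and try $G=g(\rho)Y_0(\omega)$. The Funk–Hecke formula gives $\int(\omega'v)^jY_0(\omega)\,d\omega=c_jY_0(v)$ with $c_j>0$. By (5), it suffices to solve $c_jL_jg=j!\,a$ on $I$, which we do with zero initial data. Extend $g$ by the operator of Seeley (1964), which is linear and bounded in every $C^k$, and multiply by a fixed cutoff equal to $1$ on $I$ and supported in $I^*$. □

The next lemma prescribes oscillating data along a valley $\gamma$ over $I$. Let $\mathcal Q$ be a basis of the harmonic polynomials of degree at most $2$ on $R^{d-1}$, chosen homogeneous and orthonormal for the uniform probability on the unit sphere. When $d=2$, it is $\{1,y\}$. Write $|Q|$ for the degree of $Q$, and set
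$$P^Q(s,r)=Q(\partial_y)\,P(\gamma(s,r)+E(r)y,r)\big|_{y=0}.$$
These quantities record the value of $P$, its transverse gradient, and the traceless part of its transverse Hessian.

**Lemma 2** *Let $\ell\ge3$ and $K\ge\ell$. Let $\chi(\tau)=\int e^{ic\tau}\pi_0(c)\,dc$, where $\pi_0\in C_c^\infty(-1,1)$ is real and even. For $Q\in\mathcal Q$, let $A_Q(s,r)=O(|s|^{\ell-|Q|})$ be smooth and real, and vanish for $r$ outside a compact interval $J'\subset\operatorname{int}I$. Then there are real $G_N\in\mathcal G_\ell$ such that, as $N\to\infty$,*
$$\|G_N\|_k=O(N^{k-\ell}),\qquad0\le k\le\ell+1,$$
$$P_{G_N}^Q(s,r)=\cos(Nr)\,\chi(Ns)A_Q(s,r)+O(N^{-1}|s|^K).$$
*The last bound is uniform for $r\in I$ and $s$ in a neighborhood of $0$ that does not depend on $N$.*

**Proof:** We work with $e^{iNr}$ in place of $\cos Nr$ and take real parts at the end. Choose $c_1<1$ with $\operatorname{supp}\pi_0\subset[-c_1,c_1]$, and put $\Omega=[-c_1,c_1]\times J'$. For a smooth $a(c,r)$ supported in $\Omega$, write $\hat a(\tau,r)=\int e^{ic\tau}a(c,r)\,dc$.

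Say that a family $U_N(s,r)$ has the *expansion* $\sum_{j\ge0}N^{-j}a_j$ if the $a_j$ are smooth and supported in $\Omega$, and
$$\Big\|U_N-\sum_{j<M}N^{-j}\hat a_j(Ns,r)\Big\|_k=O(N^{k-M})\quad\text{for all }k,M.$$

Let $a(c,s,r)$ be smooth and compactly supported in $c$, with all its $s$-derivatives at $s=0$ supported in $\Omega$. Then
$$\int e^{iNsc}a(c,s,r)\,dc\quad\text{has the expansion with}\quad a_j=\frac1{j!}(i\partial_c)^j\partial_s^ja\big|_{s=0}. \tag{7}$$
Indeed, apply Taylor's formula in $s$, and integrate by parts to replace each factor $s$ by $iN^{-1}\partial_c$. The remainder is $N^{-M}$ times an integral of the same form.

Now let $g(\rho,\omega)$ be smooth and supported where $(\omega'e(\rho),\rho)\in\Omega$. Define
$$T_N^Qg=(iN)^{-|Q|}e^{-iNr}P_G^Q,\qquad G=e^{iN\rho}g .$$
Along the valley, $R=r+s\phi(\omega,s,r)$, where $\phi$ is smooth and $\phi(\omega,0,r)=\omega'e(r)$. So $T_N^Qg$ is the integral over $\omega$ of $e^{iNs\phi}$ times a smooth amplitude that is polynomial in $1/N$. At $s=0$, the leading amplitude is $Q(E'\omega)g(r,\omega)$.

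For small $s$, the map $\omega\mapsto\phi$ has no critical point on the support of the amplitude, because $c_1<1$. Integrating first over its level sets and applying (7), we find that $T_N^Qg$ has an expansion. Its leading term is the density of the image of $Q(E'\omega)g(r,\omega)\,d\omega$ under $\omega\mapsto\omega'e(r)$.

These leading terms can be prescribed. Let $\varpi$ be the density of $\omega'e$ under $d\omega$. Given smooth functions $a_Q$ supported in $\Omega$, take
$$g(\rho,\omega)=\frac1{\varpi(c)}\sum_{Q\in\mathcal Q}\frac{a_Q(c,\rho)}{(1-c^2)^{|Q|}}\,Q(E(\rho)'\omega),\qquad c=\omega'e(\rho). \tag{8}$$
Conditionally on $c$, the vector $E'\omega$ is uniform on the sphere of radius $\sqrt{1-c^2}$. Orthonormality therefore shows that the leading term of $T_N^Qg$ is $a_Q$.

Moreover, the conditional mean of $Q(E'\omega)$ times a polynomial of degree less than $\ell$ equals $(1-c^2)^{|Q|}$ times a polynomial in $c$ of degree less than $\ell-|Q|$. This is seen on monomials in $(c,E'\omega)$, whose degree in $E'\omega$ must exceed $|Q|$ by a nonnegative even integer to contribute. The moments of $a_Q$ are multiples of the derivatives of $\hat a_Q$ at zero. Hence the function (8) belongs to $\mathcal G_\ell$ provided that
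$$\hat a_Q(\tau,r)=O(|\tau|^{\ell-|Q|})\quad\text{for all }Q. \tag{9}$$

By (7) and the assumed orders of vanishing, the targets
$$U_N^Q=N^\ell(iN)^{-|Q|}\chi(Ns)A_Q$$
have expansions. Suppose that $g_0,\dots,g_{j-1}\in\mathcal G_\ell$ have been chosen so that the expansion of
$$U_N^Q-\sum_{k<j}N^{-k}T_N^Qg_k$$
starts with $N^{-j}a_Q$. For each $N$, this difference is $O(|s|^{\ell-|Q|})$ by (5). Multiplied by $N^j$ and evaluated at $s=\tau/N$, it converges to $\hat a_Q$ with all $\tau$-derivatives. Thus (9) holds, and (8) supplies $g_j\in\mathcal G_\ell$ removing this term.

After $M$ steps, put
$$G_N^0=N^{-\ell}e^{iN\rho}\sum_{j<M}N^{-j}g_j .$$
This function satisfies the required norm bounds. Its errors $P_{G_N^0}^Q-e^{iNr}\chi(Ns)A_Q$ have $C^k$ norm $O(N^{k-M})$.

It remains to make the errors vanish to order $K$ at $s=0$. Suppose that they equal $b_Q(r)s^{j-|Q|}+O(|s|^{j+1-|Q|})$, as they do for $j=\ell$. For each $Q$ there is a homogeneous harmonic polynomial of degree $j$ in $v=se+Ey$ of the form
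$$Q(y)\{s^{j-|Q|}+a_1s^{j-|Q|-2}|y|^2+\cdots\},$$
with coefficients determined successively by Laplace's equation. At $y=0$, the operator $Q(\partial_y)$ maps it to a nonzero multiple of $s^{j-|Q|}$, and the operators from the other members of $\mathcal Q$ map it to zero. A linear combination of these polynomials therefore has leading data $(b_Q)$. Subtracting the function that Lemma 1 assigns to this combination raises $j$ by one.

Repeat this up to $j=K+1$. At each step, the $C^k$ norms of the correction and of the new errors are bounded by a constant times the $C^{k+K+3}$ norm of the old errors. The number of steps does not depend on $M$. For $M$ large enough, all corrections are thus $O(N^{-\ell})$ in $C^{\ell+1}$, and the final errors are $O(N^{-1})$ in $C^K$. These errors vanish to order $K$ at $s=0$, so Taylor's theorem finishes the proof. □

**Lemma 3** *If $h_m$ satisfies* (P$_m$), *with $m\ge2$, there are $G_N\in\mathcal G_{m+1}$ with $\|G_N\|_m\to0$ such that $h_m+h_{G_N}$ satisfies* (P$_{m+1}$) *for all large $N$.*

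**Proof:** Let $\gamma$ and $\Phi$ belong to $h_m$, so that $\Phi=s^{2m}\varphi$ with $\varphi>0$ on $I_m$. Take a smooth $\psi(r)\in[0,1]$ that equals $1$ on $I_{m+1}$ and is supported in the interior of $I_m$. Put $b=\psi s^m\sqrt\varphi$, extended by zero, so that $b^2=\psi^2\Phi$.

Let $B(s,r)=\frac12E'\nabla_v^2D_{h_m}(\gamma,r)E$, which is positive definite for small $s$. Choose a smooth vector $\zeta(s,r)$ with $\zeta'B\zeta=1$.

Let $\chi$ be the characteristic function of a smooth even probability density with compact support in $(-1,1)$. With $\vartheta=\min(1,N^2s^2)$, we have
$$c\,\vartheta\le1-\chi(Ns)^2\le C\vartheta .$$
Below, $\chi$ stands for $\chi(Ns)$. Set
$$\eta=\sqrt2\,b\chi\cos Nr,\qquad\text{so that}\qquad\eta^2=b^2\chi^2+b^2\chi^2\cos2Nr .$$

Apply Lemma 2 twice, with $\ell=m+1$ and $K=2m+2$. The first application prescribes the transverse gradient $-2\eta B\zeta$. The second prescribes the value $b^2\chi^2\cos2Nr$. It uses frequency $2N$ and the function $\tau\mapsto\chi(\tau/2)^2$, which again has the required form. All other data are prescribed to be zero.

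Let $G_N$ be the sum of the two functions obtained, and put $P=P_{G_N}$. Then
$$\|G_N\|_m=O(N^{-1}),\qquad\|G_N\|_3=O(1),\qquad\|G_N\|_4=O(N).$$
Since $P=O(|v|^3)$, the Hessian $H(r)$ is unchanged, and the new function has a valley over $I$ once its deficit is shown to be nonnegative.

The transverse Hessian $\Theta=E'\nabla_v^2P(\gamma,r)E$ vanishes to second order at $s=0$. For $m\ge3$ this follows from $P=O(|v|^4)$. For $m=2$, let $Y$ be the cubic Taylor term of $P$, which is harmonic by (5). Since $P(\gamma,r)=O(s^4)$, we have $Y(e)=0$. Hence $\operatorname{tr}\Theta=-6sY(e)+O(s^2)=O(s^2)$, while the traceless part is $O(|s|^K)$ by construction. The bounds on $\|G_N\|_2$ and $\|G_N\|_4$ now give
$$|\Theta|\le C\min(N^{-1},Ns^2)=CN^{-1}\vartheta .$$

Let $D=D_{h_m}+P$ and $z=y-\eta\zeta$. Expand in $y$ and complete the square. For $r\in I$ and $|s|,|y|\le\delta$,
$$D(\gamma+Ey,r)=\Phi\,(1-\psi^2\chi^2)+z'Bz+O\big(|y|^3+N^{-1}\vartheta|y|^2+N^{-1}|s|^{2m+2}\big), \tag{10}$$
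with a constant independent of $N$ and of small $\delta$.

We have
$$|y|\le|z|+C|\eta|,\quad\eta^2\le2\Phi,\quad|\eta|\le Cs^2,\quad s^2\le(\delta^2+N^{-2})\vartheta .$$
Also $\Phi\ge cs^{2m}$ on $I$, by (4). The error in (10) is therefore at most $C(\delta+N^{-1})(\vartheta\Phi+|z|^2)$. Fix $\delta$ small and then take $N$ large. Since $v=\gamma+Ey$ satisfies $|v|\le C(|s|+|z|)$, we obtain
$$D(v,r)\ge c(\vartheta\Phi+|z|^2)\ge c'|v|^{2m+2}.$$
This holds for $r\in I$ on a neighborhood of $u_0$ that does not depend on $N$. Outside that neighborhood, and for $r\notin I$, the bounds (4) and (6) show that the new deficit is at least half the old one when $N$ is large. Thus (4) holds with $m+1$.

Finally, fix such an $N$ and let $r\in I_{m+1}$, so that $\psi=1$. By (2), the new floor is at most the value of (10) at $z=0$. That value is $O(s^{2m+2})$ as $s\to0$. □

Induction with Lemma 3 proves the proposition for finite $m$.

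For infinite order, use (4) and (6) to choose $N$ at each step so large that
$$\|h_{m+1}-h_m\|_{m-1}\le2^{-m},\qquad D_{h_{m+1}}\ge(1-2^{-m})D_{h_m}\ \text{ when }|u-u_0|\ge1/m .$$
Then $h_m$ converges in every $C^k$ to a smooth function $h$ of mean zero. Since $\prod_m(1-2^{-m})>0$, we have $D_h(u,r)>0$ for $u\ne u_0$. The Hessian has never changed, so $h$ has a valley over $I$.

Every increment after $h_m$ comes from $\mathcal G_{m+1}$. Hence $D_h-D_{h_m}=O(|v|^{m+1})$, uniformly for $r\in I$. By (2), the floor of $h$ is at most $D_h$ evaluated along the valley of $h_m$. It is therefore $O(|s|^{m+1})$ on $J$, for every $m$. □

### Proof of Propositions 3 and 4

For Proposition 4, take a density of the form $1$ plus a small positive multiple of $h$, with $h$ from Proposition 2, so that its values lie in $[\frac12,\frac32]$. For $\alpha\in[\alpha_1,\alpha_2]$, the minimal cap then has area between $2\alpha_1/3$ and $1-2(1-\alpha_2)/3$. We may thus choose $J$ in advance so that $r_0$ always lies in its interior. For Proposition 3, take any $J$ with $r_0$ in its interior. From now on $D$, $\gamma$ and $\Phi$ refer to the density $f$ of $F$.

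Since $F\in\mathcal M(u_0)$ has a positive continuous density, Propositions 2 and 3 of Milasevic and Nolan (1997) give $u_n\to u_0$ almost surely and $t_n-t_0=O_P(n^{-1/2})$. Let $v_n$ be the coordinate of $u_n$, and put $r_n=\arccos t_n$. Write $F_n[v,r]$ for the empirical mass of the cap with center $v$ and half-angle $r$, and similarly for $\nu_n=\sqrt n(F_n-F)$.

Almost surely, no cap has more than $p$ observations on its boundary. Minimality then gives $F_n(u,t_n)\le\alpha+p/n$ for all $u$. Consequently
$$\Gamma_n:=F_n[v_n,r_n]-F_n[0,r_n]\ge\sup_v\{F_n[v,r_n]-F_n[0,r_n]\}-p/n. \tag{11}$$

Caps form a Vapnik–Červonenkis class. Those with $|v|+|r-r_0|\le\delta$ differ from $C(u_0,t_0)$ only within a band of probability $O(\delta)$. For such a class, the expected supremum of the empirical process is bounded by a constant times the $L_2$ norm of the envelope (van der Vaart and Wellner, 1996, Theorem 2.14.1). Thus
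$$\mathbb E\sup_{|v|+|r-r_0|\le\delta}\big|\nu_n[v,r]-\nu_n[0,r_0]\big|\le C\sqrt\delta. \tag{12}$$

Let $\delta_n\to0$ with $\sqrt n\,\delta_n\to\infty$. The processes
$$\delta_n^{-1/2}\{\nu_n[\delta_nx,r_0+\delta_n\theta]-\nu_n[0,r_0]\} \tag{13}$$
converge weakly, on compact sets of $(x,\theta)$, to a continuous Gaussian process. This follows from the central limit theorem for changing classes (van der Vaart and Wellner, 1996, Theorem 2.11.22). The envelopes have bounded second moment and are $o(\sqrt n)$. The mean squared increments are bounded by a constant times the distance between the parameters. The covariances converge because the cap boundary on the meridian $\omega$ moves by $\delta_n(\theta+\omega'x)+O(\delta_n^2)$.

For $\theta=0$ and $x=\tau e(r_0)$, the meridian intervals swept out are, to first order, nested for values of $\tau$ of the same sign and disjoint otherwise. The limit on this line is therefore $\sqrt\lambda\,W(\tau)$, where
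$$\lambda=c_p\sin^{d-1}r_0\int f(\cos r_0,\omega\sin r_0)\,|\omega'e(r_0)|\,d\omega>0 .$$
Define
$$M_n(\tau)=(n/\delta_n)^{1/2}\{F_n[\gamma(\delta_n\tau,r_n),r_n]-F_n[0,r_n]\}.$$
Since $r_n-r_0=o_P(\delta_n)$, we conclude that
$$M_n(\tau)+(n/\delta_n)^{1/2}\Phi(\delta_n\tau,r_n)\xrightarrow{\mathcal L}\sqrt\lambda\,W(\tau) \tag{14}$$
for uniform convergence on compact sets.

Suppose that the valley has finite order $m$. Take $\delta_n=n^{-1/(4m-1)}$, so that $(\delta_n/n)^{1/2}=\delta_n^{2m}$. By (11),
$$D(v_n,r_n)\le n^{-1/2}\big|\nu_n[v_n,r_n]-\nu_n[0,r_n]\big|+p/n, \tag{15}$$
and by (2), $D\ge c|v|^{2m}$ near zero. On the event that $|r_n-r_0|\le\delta_n$ and $v_n$ lies in that neighborhood, (12) and Markov's inequality bound the probability of $2^j\delta_n<|v_n|\le2^{j+1}\delta_n$ by $C2^{j(1/2-2m)}$. Summing over large $j$ gives $v_n=O_P(\delta_n)$.

Write $v_n=\gamma(\delta_n\hat\tau_n,r_n)+E(r_n)y_n$, so that $\hat\tau_n=O_P(1)$. From (2), (12) and (15), we get $y_n=O_P(\delta_n^m)=o_P(\delta_n)$. Removing $y_n$ can only increase the population mass of the cap, and it changes (13) by $o_P(1)$. Together with (11), this yields
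$$\sup_\tau M_n(\tau)-o(1)\le\delta_n^{-2m}\Gamma_n\le M_n(\hat\tau_n)+o_P(1).$$

By (14), $M_n$ converges to $\sqrt\lambda\,W(\tau)-a\tau^{2m}$, with $a=\varphi(0,r_0)>0$. This process tends to $-\infty$ and has an almost surely unique maximizer (Kim and Pollard, 1990, Lemma 2.6). Since $\hat\tau_n$ is a tight sequence of approximate maximizers, it converges in law to that maximizer (van der Vaart and Wellner, 1996, Theorem 3.2.2), and the attained value converges to the maximum. Brownian scaling, with $c_\alpha=(\lambda/a^2)^{1/(4m-1)}$, gives
$$\hat\tau_n\xrightarrow{\mathcal L}c_\alpha\tau_m,\qquad\delta_n^{-2m}\Gamma_n\xrightarrow{\mathcal L}a\,c_\alpha^{2m}V_m. \tag{16}$$
As $u_n-u_0=\delta_n\hat\tau_ne_\alpha+o_P(\delta_n)$, Propositions 3 and 4 i) follow.

Suppose now that the order is infinite. It suffices to treat $0<\epsilon<1/4$. Take $\delta_n=n^{-\epsilon}$. The term involving $\Phi$ in (14) tends to zero, so $M_n$ converges to $\sqrt\lambda\,W$. Brownian motion is unbounded above, and (11) gives
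$$(n/\delta_n)^{1/2}\Gamma_n\longrightarrow\infty\quad\text{in probability}. \tag{17}$$
On the other hand, fix $A<\infty$. On the event $|v_n|\le A\delta_n$, the inequality $D\ge0$ and (12) bound the left side of (17) by a tight sequence. The probability of this event must therefore tend to zero. This proves Proposition 4 ii). □

### Proof of Corollary 1

Both $F_n(u_n,t_n)$ and $F_n(u_0,\tilde t_n)$ equal $\alpha+O(1/n)$. Both $t_n$ and $\tilde t_n$ are within $O_P(n^{-1/2})$ of $t_0$. Let $p_0$ be the density of $u_0'X$, which is positive and continuous at $t_0$. By (12),
$$\Gamma_n=F_n(u_0,\tilde t_n)-F_n(u_0,t_n)+O(1/n)=\{p_0(t_0)+o_P(1)\}(t_n-\tilde t_n)+O_P(n^{-3/4}).$$
The remainder is negligible on the scales of (16) and (17), and the corollary follows. □

### Proof of Proposition 5

Choose rotations $O_v$, depending analytically on small $v$, that carry $u_0$ to the point with coordinate $v$. Then
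$$D(v,r_0)=\alpha-\int_{C(u_0,t_0)}f(O_vx)\,d\sigma(x)$$
is real analytic and nonnegative, with an isolated zero at $v=0$. The inequality of Łojasiewicz (1959) bounds such a function below by $c|v|^K$ near zero, for some finite $K$.

Inequality (15) did not use a valley, and it gives $D(v_n,r_n)=O_P(n^{-1/2})$. The deficit is Lipschitz in $r$, so $D(v_n,r_0)=O_P(n^{-1/2})$ as well. Consistency now yields $|v_n|=O_P(n^{-1/(2K)})$. □
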